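\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,mathtools,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dX}{\delta\mathbb X}
\newcommand{\Ni}{{\mathcal N_i}}
\newcommand{\XN}{\mathbb X^{\mathrm{NMPC}}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Decentralised predictive control of recurrent neural networks:\\ when local tubes suffice for stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies decentralised tube-based model predictive control of globally Lipschitz recurrent neural network models coupled through states and inputs. Given local tubes and terminal ingredients, we replace the plant-wide incremental stability assumption of earlier work by a necessary and sufficient condition. The condition holds if each tube is scalable, meets its coupling constraint with a margin, and is driven to the setpoint by the isolated local loop. If this local convergence is exponential, so is that of the plant, on the whole feasibility region and with maximum-norm constants that depend only on local bounds. Local linear matrix inequalities suffice to certify these properties. We also determine when the plant-wide assumption is redundant. Under a local rank condition, globally valid tubes with a margin and incrementally stable local loops guarantee stability in every network built from given activations and linear units if and only if each activation has the same range of secant slopes at every scale. ReLU and softplus have this property, whereas $\tanh$ does not.
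\end{abstract}

\section{INTRODUCTION}
Large plants often consist of interacting units, each with its own sensors, actuators and constraints. Decentralised model predictive control (MPC) assigns one optimisation problem to each unit \cite{scattolini}, and tube-based methods \cite{mayne} let each unit regard its neighbours as sources of bounded disturbances. The online computations are then local. The stability guarantee, however, often rests on a test involving the model of the entire plant.

For linear systems this test can be avoided. The plug-and-play schemes \cite{riverso13,riverso14} rely on local small-gain inequalities or on robust control invariant sets. Hernandez, Baldivieso and Trodden \cite{hernandez} showed that constraint-admissible local tubes already imply stability of the interconnection. For nonlinear systems, available results use matched nonlinearities \cite{riverso16}, or impose small-gain conditions on the network \cite{raimondo,noroozi}, in the latter case with an exchange of predictions.

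Recurrent neural network (RNN) models \cite{bonassi} were recently considered by Ravasio, Farina and Ballarino \cite{source}, whose result is the closest to ours. For input-coupled RNNs, their Theorem~1 gives recursive feasibility and asymptotic stability. Besides local conditions, it requires incremental input-to-state stability ($\delta$ISS) of the collective closed loop, which is checked by a centralised linear matrix inequality (LMI). State couplings, more general RNNs and a distributed design are left open there.

We keep the control algorithm of \cite{source}, apply it to globally Lipschitz models with state and input couplings, and prove the following.
\begin{itemize}
\item Given local tubes and terminal ingredients, collective $\delta$ISS can be replaced by a strictly weaker condition that is necessary and sufficient for asymptotic stability on the feasibility region (Theorem~\ref{th:main}).
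\item This condition follows from three local properties: a constraint margin, scalability of the tubes, and convergence of the isolated loops. If the last is exponential, the plant converges exponentially, with constants independent of the number of subsystems. Local LMIs are sufficient for all three (Proposition~\ref{prop:lmi}). For $1$-Lipschitz activations, the centralised step of the design procedure of \cite{source} can be omitted (Corollary~\ref{cor:source}).
\item For designs with globally valid tubes, a margin, $\delta$ISS local loops and a local rank condition, we characterise the activations for which stability is automatic (Theorem~\ref{th:act}). The principle of \cite{hernandez} extends to every convex Lipschitz activation. It fails for every bounded nonconstant one, however large the margin.
\end{itemize}
Several tools are borrowed. Scaled families of invariant sets were used for decentralised systems in \cite{rakovic}. Our estimates are small-gain arguments in the style of \cite{jiang,dashkovskiy}, and size-independent maximum-norm bounds are the subject of \cite{besselink}. The passage from the tube to the feasibility region is a form of the reduction principle \cite{seibert}. All the versions needed here are proved. We are not aware of an earlier counterpart of Theorem~\ref{th:act}.

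Section~\ref{sec:problem} introduces the models, Section~\ref{sec:alg} contains the algorithm and the two theorems, and Section~\ref{sec:synth} deals with the design. Two examples and the conclusions follow in Sections~\ref{sec:case} and~\ref{sec:concl}. The proofs are collected in the Appendix.

\subsection*{Preliminaries}
We write $\norm{\cdot}$ for the Euclidean norm and its induced norm, $v^{(r)}$ for the $r$-th entry of $v$, $\norm{v}_P^2=v^\top Pv$, and $\mathcal E(P)=\{v:\norm{v}_P\le1\}$. If $v$ has one block $v_i$ per subsystem, $\norm{v}_\infty=\max_i\norm{v_i}$. The $k$-th iterate of a map $\Psi$ is $\Psi^k$, and $\star$ marks a block determined by symmetry. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

\begin{definition}[$\delta$ISS, \cite{bayer}]
A system with state $x$ and input $\omega$ is $\delta$ISS if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, the difference of any two trajectories satisfies
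\[\norm{\Delta x(k)}\le\beta(\norm{\Delta x(0)},k)+\gamma(\sup\nolimits_t\norm{\Delta\omega(t)}).\]
\end{definition}

\begin{definition}
A continuous map $\Psi$ \emph{shrinks} a compact set $\mathbb X$ if $\max_{x\in\mathbb X}\norm{\Psi^k(x)}\to0$ as $k\to\infty$.
\end{definition}

\section{PROBLEM STATEMENT}\label{sec:problem}
\subsection{Plant model}
Subsystem $i\in\mathcal M=\{1,\dots,M\}$ has neighbours $\Ni\subseteq\mathcal M\setminus\{i\}$, a measured state $x_i$, an input $u_i$ and an output $y_i$. It obeys
\begin{equation}\label{eq:plant}
\begin{aligned}
x_i(k+1)&=F_i(x_i(k),u_i(k),v_\Ni(k)),\\
v_i&=E_ix_i+H_iu_i,\qquad y_i=C_ix_i,
\end{aligned}
\end{equation}
where $v_\Ni=(v_j)_{j\in\Ni}$ collects the coupling signals.

\begin{ass}\label{as:lip}
There are constants $L_i$ such that, for all arguments,
\begin{multline*}
\norm{F_i(x,u,v)-F_i(x',u',v')}\\
\le L_i(\norm{x-x'}+\norm{u-u'}+\norm{v-v'}_\infty).
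\end{multline*}
\end{ass}

The main instance is the RNN
\begin{equation}\label{eq:rnn}
F_i=\Gamma_if_i\Big(A_ix_i+B_{ii}u_i+\sum_{j\in\Ni}B_{ij}v_j+b_i\Big),
\end{equation}
where $\Gamma_i$ is a matrix and $f_i:\R^{q_i}\to\R^{q_i}$ applies a Lipschitz activation $f_i^{(r)}$, possibly the identity, to the $r$-th entry. The model of \cite{source} has $\Gamma_i=I$, $b_i=0$ and $v_i=u_i$. Since identity units can carry linear terms, \eqref{eq:rnn} also covers the RNN structure of \cite{regional}.

The constraints are $(x_i,u_i)\in\mathbb Z_i$, where
\begin{multline*}
\mathbb Z_i=\{(x,u):\ u\in\mathbb U_i,\ C_ix\in\mathbb Y_i,\\ E_ix+H_iu-\bar v_i\in\mathbb V_i\}.
\end{multline*}

\begin{ass}\label{as:eq}
The setpoint $(\bar x_i,\bar u_i,\bar v_i,\bar y_i)_{i\in\mathcal M}$ is an equilibrium of \eqref{eq:plant}. Each $\mathbb U_i$ is compact, each $\mathbb Y_i$ is closed, and each $\mathbb V_i$ is compact and convex with the origin in its interior.
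\end{ass}

In the setting of \cite{source} we take $\mathbb V_i=\mathbb U_i-\bar u_i$, so that no constraint is added.

\subsection{The control strategy}
Controller $i$ makes predictions with the nominal map $\hat F_i(x,u)=F_i(x,u,\bar v_\Ni)$ and regards $w=v_\Ni-\bar v_\Ni$ as a disturbance in $\mathbb W_i=\prod_{j\in\Ni}\mathbb V_j$. The gap between the true and nominal states is confined to a robust positively invariant (RPI) set $\dX_i$, called the tube, by a gain $K_i$. The tightened constraint set is
\[\hat{\mathbb Z}_i=\{(\hat x,\hat u):(\hat x+e,\hat u+K_ie)\in\mathbb Z_i\ \ \forall e\in\dX_i\}.\]

\begin{ass}\label{as:tube}
Each $\dX_i$ is compact and contains the origin. For all $e\in\dX_i$, $w\in\mathbb W_i$ and $(\hat x,\hat u)\in\hat{\mathbb Z}_i$, it contains
\begin{equation}\label{eq:eplus}
e^+=F_i(\hat x+e,\hat u+K_ie,\bar v_\Ni+w)-\hat F_i(\hat x,\hat u).
\end{equation}
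\end{ass}

We call the tube \emph{global} if this holds for all $(\hat x,\hat u)$, as in \cite{source}. Tubes need not be convex.

\section{THE DECENTRALISED NMPC ALGORITHM}\label{sec:alg}
\subsection{The local problem}
Fix a horizon $N\ge1$, positive definite matrices $\Lambda_{\mathrm x,i},\Lambda_{\mathrm u,i},S_i$ and scalars $\gamma_{\mathrm f,i}>0$. Set
\begin{align*}
l_i(x,u)&=\norm{x-\bar x_i}^2_{\Lambda_{\mathrm x,i}}+\norm{u-\bar u_i}^2_{\Lambda_{\mathrm u,i}},\\
V_{\mathrm f,i}(x)&=\norm{x-\bar x_i}_{S_i}^2,\quad
\mathbb X_{\mathrm f,i}=\{x:V_{\mathrm f,i}(x)\le\gamma_{\mathrm f,i}\}.
\end{align*}
At time $k$, controller $i$ solves the nonlinear MPC (NMPC) problem
\begin{equation}\label{eq:mpc}
\begin{aligned}
J_i^*(k)=\min\ &\sum_{\tau=0}^{N-1}l_i(\hat x_i(\tau),\hat u_i(\tau))+V_{\mathrm f,i}(\hat x_i(N))\\
\text{s.t. }&x_i(k)-\hat x_i(0)\in\dX_i,\ \ \hat x_i(N)\in\mathbb X_{\mathrm f,i},\\
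&\hat x_i(\tau+1)=\hat F_i(\hat x_i(\tau),\hat u_i(\tau)),\\
&(\hat x_i(\tau),\hat u_i(\tau))\in\hat{\mathbb Z}_i,\quad 0\le\tau<N,
\end{aligned}
\end{equation}
over $\hat x_i(0)$ and the nominal inputs. It selects a global minimiser $(\hat x_i(\cdot|k),\hat u_i(\cdot|k))$ and applies
\begin{equation}\label{eq:law}
u_i(k)=\hat u_i(0|k)+K_i(x_i(k)-\hat x_i(0|k)).
\end{equation}
All our statements hold for every selection of minimisers.

\subsection{Terminal ingredients}
\begin{ass}\label{as:term}
For each $i$ there is a gain $K_i^{\mathrm{aux}}$ such that, for all $x\in\mathbb X_{\mathrm f,i}$ and $u=\bar u_i+K_i^{\mathrm{aux}}(x-\bar x_i)$, we have $(x,u)\in\hat{\mathbb Z}_i$ and
\[V_{\mathrm f,i}(\hat F_i(x,u))\le V_{\mathrm f,i}(x)-l_i(x,u).\]
\end{ass}

This is implied by \cite[Assumption~4]{source}.

\subsection{Main result}
Bold symbols denote collective vectors, and $\XN$ is the set of states $\mathbf x$ at which all problems \eqref{eq:mpc} are feasible. Let $G_i=E_i+H_iK_i$ and
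\[\Phi_i(\xi_i,w)=F_i(\bar x_i+\xi_i,\bar u_i+K_i\xi_i,\bar v_\Ni+w)-\bar x_i.\]
The \emph{isolated loop} is $\Psi_i=\Phi_i(\cdot,0)$. The interconnection of the loops is the map
\[\Phi(\xi)=\big(\Phi_i(\xi_i,(G_j\xi_j)_{j\in\Ni})\big)_{i\in\mathcal M},\]
and we put $\dX=\prod_i\dX_i$. Each condition in the next assumption involves the model of one subsystem only.

\begin{ass}\label{as:local}
There is $\theta\in(0,1)$ such that, for all $i$:
\begin{itemize}
\item[(i)] (margin) $G_i\dX_i\subseteq\theta\mathbb V_i$;
\item[(ii)] (scalability) for all $\zeta,e\in\dX_i$, $w\in\mathbb W_i$, $s\in[0,1]$,
\[\Phi_i(\zeta+se,sw)-\Phi_i(\zeta,0)\in s\,\dX_i;\]
\item[(iii)] $\Psi_i$ shrinks $\dX_i$.
\end{itemize}
\end{ass}

To keep track of constants, let $\chi\ge1$ bound $N$ and, for all $i$, the numbers $L_i$, $1/\gamma_{\mathrm f,i}$ and the norms of $K_i$, $E_i$, $H_i$, $S_i$, $\Lambda_{\mathrm x,i}^{\pm1}$, $\Lambda_{\mathrm u,i}^{\pm1}$. We also require that $\dX_i$ and $\mathbb U_i-\bar u_i$ lie in the ball of radius $\chi$, and that $\mathbb V_i$ contain the ball of radius $1/\chi$, both centred at the origin.

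\begin{theorem}\label{th:main}
Let Assumptions \ref{as:lip}--\ref{as:term} hold. Then $\XN$ is a neighbourhood of $\bar{\mathbf x}$, and the closed loop \eqref{eq:plant}, \eqref{eq:law} has the following properties.
\begin{itemize}
\item[(i)] If $\mathbf x(0)\in\XN$, all problems \eqref{eq:mpc} are feasible and all constraints are met at every $k\ge0$.
\item[(ii)] The equilibrium is asymptotically stable, with $\XN$ as a region of attraction, if and only if $\Phi$ shrinks $\dX$.
\item[(iii)] Under Assumption~\ref{as:local}, $\Phi$ shrinks $\dX$.
\item[(iv)] Let Assumption~\ref{as:local} hold and, for some $c_0\ge1$, $\lambda\in(0,1)$ and all $i$, $k$,
\begin{equation}\label{eq:isoexp}
\norm{\Psi_i^k(\zeta)}\le c_0\lambda^k\norm{\zeta}\qquad\forall\zeta\in\dX_i.
\end{equation}
Then, for all $\mathbf x(0)\in\XN$ and $k\ge0$,
\begin{multline}\label{eq:exp}
\norm{\mathbf x(k)-\bar{\mathbf x}}_\infty+\norm{\mathbf u(k)-\bar{\mathbf u}}_\infty\\
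\le c\rho^k\norm{\mathbf x(0)-\bar{\mathbf x}}_\infty,
\end{multline}
where $c>0$ and $\rho\in(0,1)$ depend only on $\theta,c_0,\lambda,\chi$, and not on $M$ or on the coupling graph.
\end{itemize}
\end{theorem}

Parts (i) and (ii) contain \cite[Theorem~1]{source}. Indeed, the local $\delta$ISS assumed there forces a nonempty compact RPI set to contain the origin, and collective $\delta$ISS gives $\norm{\Phi^k(\xi)}\le\beta(\norm{\xi},k)$. Section~\ref{sec:case} exhibits a plant of the class of \cite{source} to which part (iv) applies, although no gains make its collective loop $\delta$ISS.

\subsection{The role of the activation functions}
In a linear model every tube is scalable. We now ask for which RNNs the mere existence of tubes still yields stability.

For a Lipschitz function $\sigma:\R\to\R$ and $h>0$, define the compact interval
\[I_\sigma(h)=\mathrm{cl}\{(\sigma(z+h)-\sigma(z))/h:\ z\in\R\}.\]
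Let $I_\sigma=[\sigma_-,\sigma_+]$ be the smallest closed interval containing all the $I_\sigma(h)$.

\begin{definition}
The function $\sigma$ is \emph{slope-persistent} if $I_\sigma(h)=I_\sigma$ for all $h>0$.
\end{definition}

Every convex or concave Lipschitz function is slope-persistent, because its secant slopes tend to the endpoints of $I_\sigma$ as $z\to\pm\infty$. This covers the identity, ReLU, leaky ReLU and softplus. A bounded nonconstant function such as $\tanh$ is not, since $I_\sigma(h)$ collapses to $\{0\}$ as $h\to\infty$. Neither are GELU and SiLU, which have negative slopes but differ from ReLU by a bounded function.

Let $A_{\mathrm K,i}=A_i+B_{ii}K_i$. For a set $\mathcal S$ of Lipschitz functions, we call a plant with its controllers a \emph{regular $\mathcal S$-design} if the following local conditions hold for all $i$.
\begin{itemize}
\item[R1.] The model is \eqref{eq:rnn} with activations in $\mathcal S$. The rows of $[A_i\ \ B_{ii}]$ that feed non-affine activations are linearly independent.
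\item[R2.] Assumptions \ref{as:eq}--\ref{as:term} and \ref{as:local}-(i) hold, with a global tube.
\item[R3.] The loop $x_i^+=\Gamma_if_i(A_{\mathrm K,i}x_i+\omega_i)$, with input $\omega_i\in\R^{q_i}$, is $\delta$ISS.
\end{itemize}
In the setting of \cite{source}, the rank condition holds if $A_i$ is invertible or $(A_i,B_{ii})$ is controllable. The margin holds there whenever $K_i^{\mathrm{aux}}\ne0$ (see the proof of Corollary~\ref{cor:source}). The \emph{collective loop} is
\begin{equation}\label{eq:coll}
x_i^+=\Gamma_if_i\Big(A_{\mathrm K,i}x_i+\sum_{j\in\Ni}B_{ij}G_jx_j+\omega_i\Big),\quad i\in\mathcal M.
\end{equation}

\begin{theorem}\label{th:act}
Let $\mathcal S$ be a set of Lipschitz functions containing the identity. The following are equivalent.
\begin{itemize}
\item[(a)] Every function in $\mathcal S$ is slope-persistent.
\item[(b)] In every regular $\mathcal S$-design, \eqref{eq:coll} is $\delta$ISS.
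\item[(c)] In every regular $\mathcal S$-design, \eqref{eq:exp} holds on $\XN$ for some $c>0$ and $\rho\in(0,1)$.
\item[(d)] In every regular $\mathcal S$-design, the closed-loop equilibrium is asymptotically stable.
\end{itemize}
Moreover, let $\sigma$ be Lipschitz but not slope-persistent. For every $\theta\in(0,1)$ there is a regular $\{\sigma,\mathrm{id}\}$-design with this $\theta$ and $M=2$ whose equilibrium is neither stable nor attractive. It satisfies all hypotheses of \cite[Theorem~1]{source} except collective $\delta$ISS. If $\sigma$ is $C^1$ outside a finite set, it can be chosen so that no controller, even a centralised one, makes the equilibrium stable.
\end{theorem}

For $\mathcal S=\{\mathrm{id}\}$, statement (b) is essentially \cite[Theorem~14]{hernandez}.

The margin cannot be dropped. For $x_1^+=u_2$, $x_2^+=u_1$, with $K_i=1$, $K_i^{\mathrm{aux}}=0$ and $\dX_i=\mathbb U_i=\mathbb V_i=[-1,1]$, the map $\Phi$ swaps the two states.

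Nor can the rank condition be dropped, since two ReLUs with equal weights make a saturation. Let $x_i^+=(\mathrm{ReLU}(z_i+1),\mathrm{ReLU}(z_i))$, with $C_i=[1\ \ {-1}]$ and $z_i=2y_i+u_1+u_2$. Take $K_i=K_i^{\mathrm{aux}}=-2C_i$, $\mathbb U_i-\bar u_i=\mathbb V_i=[-3,3]$ and $\dX_i=\{e:|C_ie|\le1,\,|e^{(2)}|\le3\}$. With unconstrained outputs and a small terminal set, all other requirements are met. Yet $y_1-y_2$ doubles at each step near an equilibrium with $z_i=-1/2$.

\section{SYNTHESIS OF THE LOCAL CONTROLLERS}\label{sec:synth}
By Theorem~\ref{th:act}, arbitrary tubes do not suffice for saturating activations. We now construct scalable ones, for any Lipschitz activations.

\subsection{Local gain and scalable RPI set}
Consider \eqref{eq:rnn}. Let $D_i^{\mathrm c}$ and $D_i^{\mathrm r}$ be the diagonal matrices of the midpoints and half-lengths of the intervals $I_{f_i^{(r)}}$. Choose $R_j\succ0$ with $\mathbb V_j\subseteq\mathcal E(R_j)$. Choose also finitely many pairs $(E_{i,r},H_{i,r})$ such that
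\[\max\nolimits_r\norm{E_{i,r}\xi+H_{i,r}\mu}\le1\ \Rightarrow\ (\bar x_i+\xi,\bar u_i+\mu)\in\mathbb Z_i.\]
This is possible whenever $(\bar x_i,\bar u_i)$ is interior to $\mathbb Z_i$. With one block for each $j\in\Ni$, define
\begin{align*}
\Pi_i&=\diag(\alpha_iQ_i,(\alpha_{ij}R_j)_j),\\
\mathcal A_i&=[\,A_iQ_i+B_{ii}Y_i,\ (B_{ij})_j\,].
\end{align*}
The next result uses a standard diagonal multiplier \cite{boyd}.

\begin{proposition}\label{prop:lmi}
Let Assumption~\ref{as:eq} hold for \eqref{eq:rnn}, and fix $\theta,\alpha_i\in(0,1)$. Suppose that for each $i$ there are $Q_i\succ0$, $Y_i$, a diagonal $\Omega_i\succeq0$ and $\alpha_{ij}\ge0$ such that $\alpha_i+\sum_j\alpha_{ij}\le1$ and
\begin{gather}
\begin{bmatrix}
\Pi_i&\star&\star\\
\Gamma_iD_i^{\mathrm c}\mathcal A_i&Q_i-\Gamma_i\Omega_i\Gamma_i^\top&\star\\
D_i^{\mathrm r}\mathcal A_i&0&\Omega_i
\end{bmatrix}\succeq0,\label{eq:lmi1}\\
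\begin{bmatrix}\theta^2I&E_{i,r}Q_i+H_{i,r}Y_i\\ \star&Q_i\end{bmatrix}\succeq0\quad\forall r.\label{eq:lmi2}
\end{gather}
Set $P_i=Q_i^{-1}$, $K_i=K_i^{\mathrm{aux}}=Y_iP_i$ and $\dX_i=\mathcal E(P_i)$. Take $\pi_i>0$ with
\[\pi_i(1-\alpha_i)P_i\succeq\Lambda_{\mathrm x,i}+K_i^\top\Lambda_{\mathrm u,i}K_i,\]
and set $S_i=\pi_iP_i$ and $\gamma_{\mathrm f,i}=\pi_i(\theta^{-1}-1)^2$. Then all hypotheses of Theorem~\ref{th:main}-(iv) hold.
\end{proposition}

The tubes computed in \cite{source} are scalable too.

\begin{corollary}\label{cor:source}
Let Assumptions 1--4 of \cite{source} hold, with Lipschitz constants at most one. Let $K_i$ and $\dX_i$ be given by \cite[Proposition~2]{source}, and let $K_i^{\mathrm{aux}}=K_i$, as in the design procedure of that paper. Then Theorem~\ref{th:main}-(iv) applies. Moreover, the centralised LMI in Step~2 of that procedure is feasible.
\end{corollary}

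\subsection{Offline procedure}
Once the equilibrium and $\theta$ are fixed, the subsystems proceed in parallel.

\emph{Step 1.} Obtain $\bar v_j$ and $R_j$ from each neighbour.

\emph{Step 2.} Search over $\alpha_i\in(0,1)$ for a solution of the LMIs in Proposition~\ref{prop:lmi}.

\emph{Step 3.} If one is found, form the gain, tube and terminal ingredients as stated there.

No step uses the dynamics or the gain of another subsystem.

\section{CASE STUDY}\label{sec:case}
Both examples are treated analytically and have $y_i=x_i$ and $\mathbb Y_i=\R$.

\subsection{A saturating plant without collective $\delta$ISS}
Consider
\[x_i^+=\tanh(2x_i+u_1+u_2),\qquad v_i=u_i,\quad i=1,2,\]
at the equilibrium $\bar x_i=\tanh\bar z$, $\bar u_i=\bar z/2-\bar x_i$. Let $\mathbb U_i-\bar u_i=\mathbb V_i=[-5,5]$. With $K_i=K_i^{\mathrm{aux}}=-2$, the set $\dX_i=[-2,2]$ is a global tube, $\theta=4/5$ and $\Psi_i=0$. Assumption~\ref{as:term} holds with $S_i=\Lambda_{\mathrm x,i}+4\Lambda_{\mathrm u,i}$ and $\mathbb X_{\mathrm f,i}=\bar x_i+[-\frac12,\frac12]$.

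As long as both states stay near zero, $x_1-x_2$ nearly doubles at each step, whatever the inputs. Hence the setpoint with $\bar z=0$ cannot be stabilised. For the same reason, \eqref{eq:coll} is not $\delta$ISS for any gains, so \cite[Theorem~1]{source} does not apply.

Now let $\bar z\ge5$. The secant slope of $\tanh$ between $\bar z$ and $z$ is at most $2/5$ for $z\le0$, and at most $1/5$ for $z\ge0$ by concavity. Thus $|\tanh(\bar z+sw)-\tanh\bar z|\le2s$ for $|w|\le5$. The tubes are therefore scalable, and \eqref{eq:exp} holds on all of $\XN$.

\subsection{A network of arbitrary size}
Let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$, and consider the origin of
\[x_i^+=\sigma\Big(\tfrac65x_i+u_i+\sum_{j\in\Ni}(a_{ij}x_j+b_{ij}u_j)\Big).\]
Here $v_i=(x_i,u_i)$, $\mathbb V_i=[-1,1]^2$ and $\mathbb U_i=[-1,1]$. Suppose that $\sum_j(|a_{ij}|+|b_{ij}|)\le\kappa$ for all $i$, with $0<\kappa<5/6$.

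Take $K_i=K_i^{\mathrm{aux}}=-6/5$. Then $\Psi_i=0$, and $\dX_i=[-\kappa,\kappa]$ is a scalable tube with $\theta=6\kappa/5$. For unit weights, Assumption~\ref{as:term} holds with $S_i=3$ and a terminal interval of radius $5/6-\kappa$. Hence \eqref{eq:exp} holds for every $M$ and every graph, with constants depending only on $\kappa$ and $N$.

\section{CONCLUSIONS}\label{sec:concl}
We have given an exact stability condition for decentralised tube-based NMPC of globally Lipschitz models, together with local conditions for size-independent exponential convergence. For regular designs, slope persistence of the activations decides whether tubes alone guarantee stability. The analysis assumes state feedback and global solutions of the local problems, and the constants in \eqref{eq:exp} have not been optimised. Output feedback and inexact optimisation remain to be studied.

\appendix
\subsection{A comparison lemma}
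For a sequence $a$, write $\bar a(k_0,k)=\max_{k_0\le t\le k}a(t)$.

\begin{lemma}\label{lem:seq}
Let $\theta,\lambda\in(0,1)$ and $c\ge1$. Suppose that nonnegative sequences $a,n$ satisfy, for all $k\ge k_0\ge0$,
\begin{align*}
a(k)&\le\theta\,\bar a(k_0,k)+c\lambda^{k-k_0}n(k_0),\\
n(k)&\le c\,\bar a(k_0,k)+c\lambda^{k-k_0}n(k_0).
\end{align*}
Then $n(k)\le\tilde c\tilde\rho^{\,k}n(0)$, where $\tilde c$ and $\tilde\rho\in(0,1)$ depend only on $\theta,\lambda,c$.
\end{lemma}

\textit{Proof.} The first inequality with $k_0=0$ gives $\bar a(0,k)\le\theta\bar a(0,k)+cn(0)$. Therefore $s(k)=\sup_{t\ge k}a(t)$ is at most $cn(0)/(1-\theta)$.

Let $m(k)=\max\{s(k),n(k)/(2c)\}$. The two inequalities yield
\begin{align*}
s(k+t)&\le(\theta+2c^2\lambda^t)m(k),\\
n(k+t)/(2c)&\le(\tfrac12+c\lambda^t)m(k).
\end{align*}
Thus $m(k+t)\le q(t)m(k)$, with $q(t)=\max\{\theta,\frac12\}+2c^2\lambda^t$. Choose $T\ge1$ with $q(T)<1$. Then
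\[n(k)\le2c\,q(0)\,q(T)^{\lfloor k/T\rfloor}\,\frac{c\,n(0)}{1-\theta}.\tag*{$\square$}\]

\subsection{Proof of the main results}
\textit{Proof of Theorem~\ref{th:main}.}
The proof has five steps: feasibility, decay of the nominal variables, the exact criterion, the local criterion, and the exponential bound. Constants $c_1,c_2,\rho_1,L,g$ below depend only on $\chi$.

\smallskip
1. \emph{Feasibility.} Since $0\in\dX_i$, we have $\hat{\mathbb Z}_i\subseteq\mathbb Z_i$. The feasible set of \eqref{eq:mpc} is thus compact, and a minimiser exists whenever it is nonempty. By Assumption~\ref{as:term}, the auxiliary law keeps $\mathbb X_{\mathrm f,i}$ invariant. From any $\hat x_i(0)=p\in\mathbb X_{\mathrm f,i}$ it generates an admissible nominal trajectory of cost at most $V_{\mathrm f,i}(p)$. In particular, $\prod_i\mathbb X_{\mathrm f,i}\subseteq\XN$.

Suppose that all problems are feasible at time $k$. By \eqref{eq:law} and the definition of $\hat{\mathbb Z}_i$, we have $(x_i(k),u_i(k))\in\mathbb Z_i$ for all $i$. So every disturbance lies in its set $\mathbb W_i$, and Assumption~\ref{as:tube} gives $x_i(k+1)-\hat x_i(1|k)\in\dX_i$. The shifted optimal trajectory, completed by the auxiliary law, is therefore feasible at time $k+1$. This proves (i), and gives
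\begin{equation}\label{eq:decr}
J_i^*(k+1)\le J_i^*(k)-l_i(\hat x_i(0|k),\hat u_i(0|k)).
\end{equation}

2. \emph{Decay of the nominal variables.} Put
\begin{gather*}
\xi_i(k)=x_i(k)-\bar x_i,\qquad \hat\xi_i(k)=\hat x_i(0|k)-\bar x_i,\\
e_i(k)=\xi_i(k)-\hat\xi_i(k)\in\dX_i,\\
d_i(k)=\hat u_i(0|k)-\bar u_i-K_i\hat\xi_i(k).
\end{gather*}
We claim that, for some $c_1>1$,
\begin{equation}\label{eq:upper}
J_i^*(k)\le c_1\min\{\norm{\xi_i(k)}^2,\norm{\hat\xi_i(k)}^2\}.
\end{equation}
Let $p$ be either $x_i(k)$ or $\hat x_i(0|k)$. In both cases $x_i(k)-p\in\dX_i$. If $p\in\mathbb X_{\mathrm f,i}$, Step~1 gives $J_i^*(k)\le\chi\norm{p-\bar x_i}^2$.

Otherwise $\norm{p-\bar x_i}\ge1/\chi$. We also have $\norm{\hat\xi_i(k)}\le\norm{p-\bar x_i}+\chi$ and $\norm{\hat u_i(\tau|k)-\bar u_i}\le\chi$, so that
\[\norm{\hat x_i(\tau+1|k)-\bar x_i}\le\chi(\norm{\hat x_i(\tau|k)-\bar x_i}+\chi).\]
As $N\le\chi$, the cost is at most $1+\norm{p-\bar x_i}^2$ times a constant depending on $\chi$. Since $1\le\chi^2\norm{p-\bar x_i}^2$, this proves \eqref{eq:upper}.

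By \eqref{eq:decr} and \eqref{eq:upper}, $J_i^*(k+1)\le\rho_1^2J_i^*(k)$ with $\rho_1^2=1-1/(\chi c_1)$. Hence $J_i^*(k)\le c_1\rho_1^{2k}\norm{\xi_i(0)}^2$, which bounds the first stage cost. Moreover,
\begin{equation}\label{eq:uv}
u_i-\bar u_i=K_i\xi_i+d_i,\qquad v_i-\bar v_i=G_i\xi_i+H_id_i.
\end{equation}
Together with Assumption~\ref{as:lip}, this gives $c_2\ge1$ such that
\begin{multline}\label{eq:small}
\max\{\norm{\hat\xi(k)}_\infty,\norm{d(k)}_\infty,\\
\norm{\xi(k+1)-\Phi(\xi(k))}_\infty\}\le c_2\rho_1^k\norm{\xi(0)}_\infty.
\end{multline}
By \eqref{eq:uv} and \eqref{eq:small}, it suffices to prove each stability claim for the state.

The map $\Phi$ fixes the origin and has a Lipschitz constant $L\ge1$ in $\norm{\cdot}_\infty$. Induction on $t$ shows that, for any $p$,
\begin{multline*}
\norm{\xi(k+t)-\Phi^t(p)}_\infty\\
\le L^t\norm{\xi(k)-p}_\infty+tL^tc_2\rho_1^k\norm{\xi(0)}_\infty.
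\end{multline*}
Set $\Theta_t=(t+1)L^tc_2$. Taking first $p=e(k)$, and then $p=0$ with $k=0$, we obtain
\begin{align}
\norm{\xi(k+T)}_\infty&\le\norm{\Phi^T(e(k))}_\infty+\Theta_T\rho_1^k\norm{\xi(0)}_\infty,\label{eq:shadow}\\
\norm{\xi(t)}_\infty&\le\Theta_T\norm{\xi(0)}_\infty,\qquad t\le T.\label{eq:short}
\end{align}

3. \emph{Proof of (ii).} Assumption~\ref{as:term} gives $(\bar x_i,\bar u_i)\in\hat{\mathbb Z}_i$, hence $G_i\dX_i\subseteq\mathbb V_i$. Assumption~\ref{as:tube} then shows that $\Phi(\dX)\subseteq\dX$ and $\Psi_i(\dX_i)\subseteq\dX_i$. In particular, $r(t)=\max_{e\in\dX}\norm{\Phi^t(e)}_\infty$ is nonincreasing.

Suppose that $r(t)\to0$. By \eqref{eq:shadow}, $\limsup_k\norm{\xi(k)}_\infty\le r(T)$ for every $T$, so $\xi(k)\to0$. Given $\varepsilon>0$, choose $T$ with $r(T)\le\varepsilon/2$. If $\norm{\xi(0)}_\infty\le\varepsilon/(2\Theta_T)$, then \eqref{eq:shadow} and \eqref{eq:short} give $\norm{\xi(k)}_\infty\le\varepsilon$ for all $k$. This proves sufficiency.

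For necessity, let $\xi(k)\in\dX$. The constant nominal trajectory $(\bar x_i,\bar u_i)$ is then feasible, and it is the only one with zero cost. Thus $\bar{\mathbf x}+\dX\subseteq\XN$, and on this set the closed loop is $\xi^+=\Phi(\xi)$.

Given $\varepsilon>0$, stability provides an open ball about the origin whose trajectories stay in the $\varepsilon$-ball. Each point of $\dX$ enters the former ball at some time. By continuity of $\Phi$, nearby points of $\dX$ are in it at the same time. A finite subcover of $\dX$ gives $r(t)\le\varepsilon$ for large $t$.

\smallskip
4. \emph{Proof of (iii).} Let $|v|_i=\min\{s\ge0:v\in s\mathbb V_i\}$. This gauge is subadditive and positively homogeneous, and $|G_i\zeta|_i\le g\norm{\zeta}$ for some $g$. Along a trajectory $\eta(t)=\Phi^t(\eta(0))$ in $\dX$, set
\[a(t)=\max\nolimits_i|G_i\eta_i(t)|_i\le\theta.\]
Fix $k\ge k_0$, put $s=\bar a(k_0,k)$, and let $\zeta_i(t)=\Psi_i^{t-k_0}(\eta_i(k_0))\in\dX_i$. We claim that
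\begin{equation}\label{eq:incl}
\eta_i(t)-\zeta_i(t)\in s\,\dX_i,\qquad k_0\le t\le k.
\end{equation}
The difference is zero at $t=k_0$. If \eqref{eq:incl} holds at $t<k$, then $\eta_i(t)=\zeta_i(t)+se$ with $e\in\dX_i$, and $(G_j\eta_j(t))_{j\in\Ni}=sw$ with $w\in\mathbb W_i$. Scalability gives \eqref{eq:incl} at $t+1$.

By \eqref{eq:incl} and the margin,
\begin{equation}\label{eq:comp}
\begin{aligned}
a(k)&\le\theta\,\bar a(k_0,k)+g\norm{\zeta(k)}_\infty,\\
\norm{\eta(k)}_\infty&\le\chi\,\bar a(k_0,k)+\norm{\zeta(k)}_\infty.
\end{aligned}
\end{equation}
Let $s^*(k)$ be the supremum of $a(t)$ over $t\ge k$ and over all trajectories in $\dX$. Let $r_0(t)=\max_i\max_{\zeta\in\dX_i}\norm{\Psi_i^t(\zeta)}$. Both sequences are nonincreasing, and $r_0(t)\to0$. From \eqref{eq:comp},
\begin{align*}
s^*(2k)&\le\theta s^*(k)+gr_0(k),\\
r(2k)&\le\chi s^*(k)+r_0(k).
\end{align*}
As $\theta<1$, the first inequality forces $s^*(k)\to0$. The second then gives $r(k)\to0$.

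\smallskip
5. \emph{Proof of (iv).} By \eqref{eq:isoexp}, we have $\norm{\zeta(k)}_\infty\le c_0\lambda^{k-k_0}\norm{\eta(k_0)}_\infty$ in \eqref{eq:comp}. Apply Lemma~\ref{lem:seq} with $n=\norm{\eta}_\infty$. It provides $T\ge1$, depending only on $\theta,c_0,\lambda,\chi$, such that $\norm{\Phi^T(e)}_\infty\le\frac12\norm{e}_\infty$ on $\dX$. Since $e=\xi-\hat\xi$, \eqref{eq:small} and \eqref{eq:shadow} give
\[\norm{\xi(k+T)}_\infty\le\tfrac12\norm{\xi(k)}_\infty+2\Theta_T\rho_1^k\norm{\xi(0)}_\infty.\]
Let $\rho=\max\{\rho_1,(3/4)^{1/T}\}$. The bound
\[\norm{\xi(k)}_\infty\le8\Theta_T\rho^k\norm{\xi(0)}_\infty\]
holds for $k<T$ by \eqref{eq:short}. It passes from $k$ to $k+T$ because $4+2\le8\rho^T$. With \eqref{eq:uv} and \eqref{eq:small}, this proves \eqref{eq:exp}.\hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{th:act}.}
Clearly (c) implies (d). So does (b), by Theorem~\ref{th:main}-(ii), since $\Phi$ is \eqref{eq:coll} with a constant input, written in deviation variables. Steps 1--3 show that (a) implies (b) and (c). Steps 4--6 construct the counterexample, which shows that (d) implies (a).

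Let $\mathcal D_i$ be the set of diagonal matrices whose $r$-th diagonal entry lies in $I_{f_i^{(r)}}$. For any Lipschitz activations and any $h\in\R^{q_i}$,
\begin{equation}\label{eq:secant}
\{f_i(z+h)-f_i(z):z\in\R^{q_i}\}\subseteq\{Dh:D\in\mathcal D_i\}.
\end{equation}
Under (a), the left side is dense in the right side, because the entries of $z$ can be chosen independently.

\smallskip
1. \emph{Every tube is scalable.} Fix $e\in\dX_i$ and $w\in\mathbb W_i$, and put
\begin{equation}\label{eq:h}
h=A_{\mathrm K,i}e+\textstyle\sum_{j\in\Ni}B_{ij}w_j.
\end{equation}
The vector \eqref{eq:eplus} equals $\Gamma_i(f_i(z+h)-f_i(z))$, where $z$ is the argument of $f_i$ in $\hat F_i(\hat x,\hat u)$. By R1, the entries of $z$ that feed non-affine units take arbitrary values as $(\hat x,\hat u)$ varies. The other entries do not affect the increment. The tube is global and closed, so density in \eqref{eq:secant} gives
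\begin{equation}\label{eq:ldi}
\Gamma_iD\big(A_{\mathrm K,i}e+\textstyle\sum_jB_{ij}w_j\big)\in\dX_i\quad\forall D\in\mathcal D_i.
\end{equation}
By \eqref{eq:secant}, $\Phi_i(\zeta+se,sw)-\Phi_i(\zeta,0)=s\Gamma_iDh$ for some $D\in\mathcal D_i$. This proves Assumption~\ref{as:local}-(ii).

\smallskip
2. \emph{The isolated loops converge exponentially.} Consider any solution of
\begin{equation}\label{eq:ldi0}
\zeta(t+1)=\Gamma_iD(t)A_{\mathrm K,i}\zeta(t),\qquad D(t)\in\mathcal D_i.
\end{equation}
We claim that $\zeta(t)$ is a limit of differences $\Delta^m(t)$, $m\to\infty$, between pairs of trajectories of the loop in R3 that have a common input and initial difference $\zeta(0)$.

This is trivial for $t=0$. Suppose it holds at $t$. The common input at time $t$ can place the argument $z$ of $f_i$ along one trajectory anywhere, and the other argument is then $z+A_{\mathrm K,i}\Delta^m(t)$. By density, we can choose $z$ so that $\Delta^m(t+1)$ is within $1/m$ of $\Gamma_iD(t)A_{\mathrm K,i}\Delta^m(t)$. This proves the claim.

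By R3, $\norm{\zeta(t)}\le\beta_i(\norm{\zeta(0)},t)$ for some $\beta_i\in\mathcal{KL}$. Choose $T$ with $\beta_i(1,T)\le\frac12$. All $T$-step transition matrices of \eqref{eq:ldi0} then have norm at most $\frac12$. As $\mathcal D_i$ is bounded and $M$ is finite, there are $c_0\ge1$ and $\lambda\in(0,1)$ with $\norm{\zeta(t)}\le c_0\lambda^t\norm{\zeta(0)}$ for all $i$ and all solutions.

By \eqref{eq:secant}, the trajectories of $\Psi_i$ are among these solutions. So \eqref{eq:isoexp} holds, and Theorem~\ref{th:main}-(iv) gives (c).

\smallskip
3. \emph{Collective $\delta$ISS.} The difference $\eta$ of two trajectories of \eqref{eq:coll} satisfies
\[\eta_i^+=\Gamma_iD_i(t)\big(A_{\mathrm K,i}\eta_i+\textstyle\sum_jB_{ij}G_j\eta_j+\Delta\omega_i\big)\]
for some $D_i(t)\in\mathcal D_i$. Fix any such matrix sequences, and take any solution of this linear system with $\Delta\omega=0$. Define $a$ and $s=\bar a(k_0,k)$ as in Step~4 of the previous proof. Let $\zeta_i$ solve \eqref{eq:ldi0} with $D=D_i$ and $\zeta_i(k_0)=\eta_i(k_0)$.

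Linearity and \eqref{eq:ldi} give \eqref{eq:incl} by induction, now for any value of $s\ge0$. Hence \eqref{eq:comp} holds. By Step~2 and Lemma~\ref{lem:seq}, the transition matrices decay exponentially, uniformly in the matrix sequences and therefore in the initial time. Variation of constants proves (b).

\smallskip
4. \emph{Construction of the counterexample.} Let $I_\sigma(h_0)\ne I_\sigma$ for some $h_0>0$, so that $\sigma_-<\sigma_+$. If $\max I_\sigma(h_0)<\sigma_+$, set
\[\varphi(z)=(\sigma(z)-\sigma_-z)/(\sigma_+-\sigma_-).\]
Otherwise $\min I_\sigma(h_0)>\sigma_-$, and we set
\[\varphi(z)=(\sigma_+z-\sigma(z))/(\sigma_+-\sigma_-).\]
In both cases $\varphi(z)=C[\sigma(z),z]^\top$ for a row $C$ with $C^{(1)}\ne0$. Also $I_\varphi=[0,1]$ and $\kappa=\max I_\varphi(h_0)<1$. Splitting an interval into pieces of length $h_0$ and a remainder gives
\begin{equation}\label{eq:large}
|\varphi(z+h)-\varphi(z)|\le\kappa|h|+h_0\qquad\forall z,h\in\R.
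\end{equation}
Put $\varepsilon=\theta(1-\kappa)/4$ and $R=2h_0/(1-\kappa)$. The essential supremum of $\varphi'$ is one, so $(1+\varepsilon)\varphi'>1$ on a set of positive measure. Choose $\bar z$ in this set.

For $i=1,2$ and $j\ne i$, take $x_i\in\R^2$, $v_i=u_i\in\R$, $f_i=(\sigma,\mathrm{id})$, $\Gamma_i=I$, $b_i=0$, $C_i=C$, and
\[A_i=(1+\varepsilon)\mathbf 1C,\qquad B_{ii}=B_{ij}=\mathbf 1=[1,1]^\top.\]
Both units of subsystem $i$ have the same argument $z_i$, and
\begin{equation}\label{eq:scalar}
y_i^+=\varphi(z_i),\qquad z_i=(1+\varepsilon)y_i+u_1+u_2.
\end{equation}
An equilibrium is given by $\bar x_i=[\sigma(\bar z),\bar z]^\top$, $\bar y_i=\varphi(\bar z)$ and $\bar u_i=(\bar z-(1+\varepsilon)\bar y_i)/2$. Choose
\begin{gather*}
\mathbb U_i-\bar u_i=\mathbb V_i=[-h_0,h_0],\quad\mathbb Y_i=\bar y_i+[-2R,2R],\\
K_i=-2\varepsilon C,\qquad K_i^{\mathrm{aux}}=-(1+\varepsilon)C,\\
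\dX_i=\{e:|Ce|\le R,\ |e^{(2)}|\le R+h_0\}.
\end{gather*}

5. \emph{The design is regular.} The only non-affine unit has a nonzero row, so R1 holds. The set $\dX_i$ is a compact neighbourhood of the origin. For $e\in\dX_i$, $|w|\le h_0$ and any nominal pair, the common argument of the units changes by $h=(1-\varepsilon)Ce+w$. Therefore $|(e^+)^{(2)}|=|h|\le R+h_0$, and \eqref{eq:large} gives
\[|Ce^+|\le\kappa(R+h_0)+h_0\le\kappa R+2h_0=R.\]
So the tube is global. The margin holds because $2\varepsilon R=\theta h_0$.

Since $A_i+B_{ii}K_i^{\mathrm{aux}}=0$ and $(\bar x_i,\bar u_i)$ is interior to $\hat{\mathbb Z}_i$, Assumption~\ref{as:term} holds with $S_i$ a large multiple of $I$ and $\gamma_{\mathrm f,i}$ small. The same choice satisfies \cite[Assumption~4]{source}.

Finally, the loop in R3 satisfies
\[y^+=\varphi((1-\varepsilon)y+\omega^{(1)})+C^{(2)}(\omega^{(2)}-\omega^{(1)}).\]
This is a contraction in $y$, and $x^+$ is a Lipschitz function of $(y,\omega)$. Hence R3 holds. These checks also establish Assumptions 1--4 and 5-(i) of \cite{source}.

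\smallskip
6. \emph{Instability.} On $\bar{\mathbf x}+\dX$ the closed loop is given by $\Phi$. With $o_i=y_i-\bar y_i$, it satisfies
\[o_i^+=\varphi(\bar z+(1-\varepsilon)o_i-2\varepsilon o_j)-\varphi(\bar z).\]
By the choice of $\bar z$, there are $\vartheta>1$ and $m_0>0$ such that
\[|\varphi(\bar z\pm(1+\varepsilon)m)-\varphi(\bar z)|\ge\vartheta m,\qquad0\le m\le m_0.\]
Let $m=\min\{o_1,-o_2\}>0$. The argument of $\varphi$ is at least $\bar z+(1+\varepsilon)m$ for $i=1$, and at most $\bar z-(1+\varepsilon)m$ for $i=2$. As $\varphi$ is nondecreasing, $m^+\ge\vartheta\min\{m,m_0\}$. Thus $m(0)>0$ implies $m(k)\ge m_0$ for all large $k$. Such initial states exist arbitrarily close to $\bar{\mathbf x}$, so the equilibrium is neither stable nor attractive.

If $\sigma$ is $C^1$ outside a finite set, choose $\bar z$ outside that set. Then $(1+\varepsilon)\varphi'\ge\vartheta$ on an interval $[\bar z-\delta,\bar z+\delta]$, for some $\vartheta>1$ and $\delta>0$. Suppose that some input sequence keeps $|o_i(k)|<\vartheta\delta/(1+\varepsilon)$ for all $k$ and both $i$. By monotonicity, every $z_i(k)$ lies in that interval. The inputs cancel in $z_1-z_2$, so \eqref{eq:scalar} gives
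\[|y_1(k+1)-y_2(k+1)|\ge\vartheta\,|y_1(k)-y_2(k)|.\]
This contradicts boundedness whenever $y_1(0)\ne y_2(0)$. Hence no controller makes the equilibrium stable.\hfill$\square$

\subsection{Proof of the design results}
\textit{Proof of Proposition~\ref{prop:lmi}.}
We first show that, for all $\hat x,\hat u,e,w$, the vector \eqref{eq:eplus} satisfies
\begin{equation}\label{eq:diss}
\norm{e^+}_{P_i}^2\le\alpha_i\norm{e}_{P_i}^2+\textstyle\sum_j\alpha_{ij}\norm{w_j}_{R_j}^2.
\end{equation}
By \eqref{eq:secant}, $e^+=\Gamma_i(D_i^{\mathrm c}+\Delta D_i^{\mathrm r})h$, with $h$ as in \eqref{eq:h} and $\Delta$ diagonal, $\norm{\Delta}\le1$. Let $p_1=(P_ie,w)$, $p_2=-P_ie^+$ and $p_3=\Delta\Gamma_i^\top p_2$. Then $\mathcal A_ip_1=h$ and $p_3^\top\Omega_ip_3\le p_2^\top\Gamma_i\Omega_i\Gamma_i^\top p_2$. Evaluating \eqref{eq:lmi1} at $(p_1,p_2,p_3)$ gives
\begin{align*}
0&\le p_1^\top\Pi_ip_1+2p_2^\top e^++p_2^\top Q_ip_2\\
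&=p_1^\top\Pi_ip_1-\norm{e^+}_{P_i}^2,
\end{align*}
which is \eqref{eq:diss}.

The coefficients in \eqref{eq:diss} sum to at most one. Hence $e\in s\dX_i$ and $w\in s\mathbb W_i$ imply $e^+\in s\dX_i$, for every $s\ge0$. This gives Assumptions~\ref{as:tube} and~\ref{as:local}-(ii). Taking $w=0$ gives \eqref{eq:isoexp}, with $\lambda^2=\max_i\alpha_i$ and $c_0^2=\max_i\norm{P_i}\norm{Q_i}$, and hence Assumption~\ref{as:local}-(iii).

By a Schur complement, \eqref{eq:lmi2} means that $\norm{(E_{i,r}+H_{i,r}K_i)\xi}\le\theta\norm{\xi}_{P_i}$ for all $\xi$. So $(\bar x_i+\xi,\bar u_i+K_i\xi)\in\mathbb Z_i$ whenever $\norm{\xi}_{P_i}\le\theta^{-1}$, which gives the margin. Since $\mathbb X_{\mathrm f,i}=\bar x_i+(\theta^{-1}-1)\dX_i$, it also gives the inclusion in Assumption~\ref{as:term}. The decrease condition follows from \eqref{eq:diss} with $w=0$ and the choice of $\pi_i$.\hfill$\square$

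\medskip
\textit{Proof of Corollary~\ref{cor:source}.}
Here $\mathbb V_j=\mathbb U_j-\bar u_j=\mathcal E(R_j)$ for some $R_j\succ0$. Write the tube as $\mathcal E(P_i)$, let $\nu_i=|\Ni|$, and let $W_i\preceq I$ be the diagonal matrix of Lipschitz constants. By Schur complements, conditions (12) and (13) of \cite{source} read
\begin{align*}
(1+\tau_i^2)A_{\mathrm K,i}^\top W_iP_iW_iA_{\mathrm K,i}&\preceq(1-1/\gamma_i)P_i,\\
(1+\tau_i^{-2})\gamma_i\nu_i^2B_{ij}^\top P_iB_{ij}&\preceq R_j,
\end{align*}
with $\tau_i>0$ and $\gamma_i\ge1$. The rows of $P_i$ belonging to nonlinear units have no off-diagonal entries. Therefore $W_iP_iW_i\preceq P_i$ and $\norm{e^+}_{P_i}\le\norm{W_ih}_{P_i}$, with $h$ as in \eqref{eq:h}. Young's inequality and convexity give
\begin{equation}\label{eq:diss2}
\norm{W_ih}_{P_i}^2\le\alpha_i\norm{e}_{P_i}^2+\textstyle\sum_j\alpha_{ij}\norm{w_j}_{R_j}^2,
\end{equation}
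where $\alpha_i=1-1/\gamma_i$ and $\alpha_{ij}=1/(\gamma_i\nu_i)$. So \eqref{eq:diss} holds. Invariance, scalability and \eqref{eq:isoexp} follow as before.

The margin is trivial if $K_i=0$. Otherwise $K_i^{\mathrm{aux}}\ne0$. Since $\mathbb X_{\mathrm f,i}$ is a symmetric neighbourhood of $\bar x_i$, Assumption~\ref{as:term} provides $\mu\ne0$ with $K_ie\pm\mu\in\mathcal E(R_i)$ for all $e\in\dX_i$. The parallelogram identity gives $\norm{K_ie}_{R_i}^2\le1-\norm{\mu}_{R_i}^2$. Hence the margin holds for some $\theta<1$, and Theorem~\ref{th:main}-(iv) applies.

Finally, let $\mathcal G$ be the nonnegative matrix with diagonal entries $\alpha_i$, entries $\theta^2\alpha_{ij}$ for $j\in\Ni$, and zeros elsewhere. Its row sums are less than one. So the row $p=[1,\dots,1](I-\mathcal G)^{-1}$ is positive, and $p\mathcal G<p$ entrywise.

Put $w_j=K_je_j$ in \eqref{eq:diss2}, use $\norm{K_je_j}_{R_j}\le\theta\norm{e_j}_{P_j}$, and sum over $i$ with weights $p_i$. With $\mathbf P=\diag(p_iP_i)$ and the collective matrices $\mathbf A=\diag(A_i)$, $\mathbf B=[B_{ij}]$, $\mathbf K=\diag(K_i)$, $\mathbf W=\diag(W_i)$, we obtain
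\[\norm{\mathbf W(\mathbf A+\mathbf{BK})e}_{\mathbf P}^2<\norm{e}_{\mathbf P}^2\qquad\forall e\ne0.\]
This is the inequality in Step~2 of \cite{source}, and $\mathbf P$ inherits the required structure from the $P_i$.\hfill$\square$

\end{document}
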